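# Direction control of bilinear systems: the size of complete subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of control values of a bilinear system is complete if it suffices to steer any direction to any other. We estimate how many values are needed when they are chosen from a control set $1+\varepsilon$ times larger than controllability requires. In $R^3$ we give a system which needs $(1+o(1))\pi/\sqrt{6\varepsilon}$ values. Conversely, $O(\varepsilon^{-1/2})$ values suffice for each fixed system in $R^3$ with an open set of control vectors and a smooth, positively curved convex control set. In $R^n$, $n\ge3$, for bounded symmetric convex control sets and $\varepsilon\le 1/2$, the worst case is $(1/\varepsilon)^{\Theta(n)}$, with no restriction on the number of inputs.

## Introduction and Statement of Results

We consider the bilinear system in $R^n$
$$\dot x=A(u)x,\qquad A(u)=A+B(u),\qquad B(u)=u^1B_1+\dots+u^dB_d,\qquad(\Sigma)\tag{1}$$
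and the system it induces on the directions $q=x/|x|\in S^{n-1}$,
$$\dot q=V(q,u)=A(u)q-(A(u)q,q)q.\qquad(\Sigma^{pr})\tag{2}$$
Call $W\subset R^d$ **complete** if piecewise constant controls with values in $W$ steer any point of the sphere to any other. Let $\kappa(W)$ be the least cardinality of a complete subset of $W$.

For planar single-input systems satisfying the Lie algebra rank condition (LARC), controllability of the projection is equivalent to the presence of a matrix $A(u)$ with non-real eigenvalues [AS], [BGRS]. One control value is then complete. For $n=3$, Choque and Marenitch [CM] introduced finite complete sets $\{u_1,\dots,u_N\}$ and derived sufficient conditions for controllability from the eigenvectors and eigenvalues of the $A(u_k)$. They assume that the control vectors form an open set (their condition CC2, recalled below), and they leave $N$ unspecified. A bound on $N$ would be the first step toward turning this method into a finite necessary and sufficient test.

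We show that no such bound exists, and we estimate how fast $N$ grows.

*Dimension three* (Theorem A). Let $\rho_c$ be the threshold above which the dilate $\rho U$ of the control set is complete. For an explicit system satisfying CC2, with $U$ a ball,
$$\kappa\big((1+\varepsilon)\rho_cU\big)=\frac{\pi}{\sqrt{6\varepsilon}}+O(\varepsilon^{-2/5}).$$
The exponent is the worst possible: the bound $O(\varepsilon^{-1/2})$ holds for each fixed system in $R^3$ with CC2, $\rho_c>0$ and a smooth, positively curved convex $U$.

*Lower bound in $R^n$* (Theorem B). For every $n\ge4$ and $\rho>1$ there is a system satisfying CC2, with a bounded open symmetric convex complete set $U$, such that
$$\kappa(\rho U)>\frac16\Big(\frac{\rho}{\rho-1}\Big)^{\lfloor n/4\rfloor}.$$
Thus exponentially many values can be necessary even if the controls are allowed to be a hundred times stronger than needed.

*Upper bound in $R^n$* (Theorem C). For every system, every bounded open symmetric convex complete $U$, and $0<\varepsilon\le1$,
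$$\kappa\big((1+\varepsilon)U\big)\le\big(C\varepsilon^{-1}\log^2(e/\varepsilon)\big)^{n-1},$$
with an absolute constant $C$. The values can be chosen without knowing the drift $A$. For such choices the exponent $n-1$ cannot be lowered below $n-3/2$.

We know of no earlier lower bounds of this kind; finite control sets for discrete-time linear systems are studied in [CP]. The upper bounds previously available come from approximating $U$ by a polytope [D], [BI], [B]. They have order about $\varepsilon^{-d/2}$, and the number $d$ of independent inputs can be $n^2-1$.

Several ideas are borrowed. Theorem C applies Barvinok's Chebyshev polynomial method [B] to rank-one matrices. Its second part uses the special role of a corner entry, familiar from [JK]. Lemma 3 is a three-dimensional form of the invariant cone criterion of [CCSV], and is related to [BV]; we prove it directly under CC2. Lemma 5 is a converse estimate in the style of rate-distortion theory [Sh].

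## 1. Bilinear control systems and invariant sets

A *chronological product* of duration $T$ with controls in $W$ is a matrix $e^{t_sA(u_s)}\cdots e^{t_1A(u_1)}$ with $u_i\in W$, $t_i\ge0$ and $\sum t_i=T$. Invertible matrices act on the sphere by $q\mapsto gq/|gq|$. A subset of $R^n$ or $S^{n-1}$ is *$W$-invariant* if all these products map it into itself. We write $W^r$ for the closed $r$-neighborhood of $W$.

For an open control set, the openness condition of [CM] is equivalent to the following.

**CC2. For each $q\ne0$ the vectors $q,B_1q,\dots,B_dq$ span $R^n$.**

On $S^2$ it implies their condition CC1, the existence of two independent control vectors at each point. The first lemma collects standard facts.

**Lemma 1.** *Let $W\subset R^d$ be bounded.*

*1.1. A closed $W$-invariant set is invariant under all measurable controls with values in $\operatorname{conv}W$.*

*1.2. Assume CC2 and that $W$ affinely spans $R^d$. Then $W$ is complete if and only if the sphere has no proper non-empty closed $W$-invariant subset.*

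*1.3. If measurable controls in $\operatorname{conv}W$ steer any point of the sphere to any other, then $W$ is complete.*

*Proof.* Claim 1.1 follows from the Trotter formula and $L^1$-approximation of controls by step functions.

By Krener's theorem [AgS, Ch. 8], if the fields $V(\cdot,u)$, $u\in W$, satisfy the LARC, then every negative orbit has interior points. If moreover all positive orbits are dense, $W$ is complete. In 1.2 the LARC follows from CC2, and the closure of a positive orbit is invariant. This proves 1.2.

In 1.3 the positive orbits are dense by 1.1. The connected Lie group whose algebra is generated by the $A(u)$, $u\in W$, contains the fundamental matrices of all the controls in question. It is therefore transitive on the sphere, which gives the LARC. ∎

**Lemma 2.** *Assume CC2. For each compact $\Gamma\subset R^d$ and $r>0$ there is $\eta>0$ with the following property. If $R\subset S^{n-1}$ is closed and $\Gamma^r$-invariant, $g$ is a product of duration $1$ with controls in $\Gamma$, and $\|E\|\le\eta$, then $(I+E)gR\subset R$. In particular, all the sets $gR$ lie in one compact subset of $\operatorname{int}R$.*

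*Proof.* Let $u(t)$ be the control of $g$ and $g(t)$ its fundamental matrix. For $q\in R$, the curve $x(t)=(I+tE)g(t)q$ satisfies $\dot x=A(u(t))x+O(\eta|x|)$ on $[0,1]$.

By CC2 and compactness, any tangent vector $w$ at a point $q'$ of the sphere is the tangential part of $B(v)q'$, where $v$ depends continuously on $(q',w)$ and $|v|\le C|w|$. So the direction of $x(t)$ is a trajectory of (2) with a control $u(t)+O(\eta)$. This control lies in $\Gamma^r$ when $\eta$ is small. Apply 1.1. ∎

## 2. Controllability conditions. Invariant cones

A *cone* will mean a closed convex cone other than $\{0\}$ and $R^n$. It is *proper* if it contains no line and has interior points. Cones form a compact space under the Hausdorff distance between their intersections with the sphere.

Under CC2, a cone $K$ invariant under an affinely spanning set of controls is proper. Indeed, the subspaces $K\cap(-K)$ and $K-K$ are invariant under all $B_k$, so they equal $\{0\}$ and $R^n$.

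For a proper cone $K$ let $Z(K)$ be the set of pairs of unit vectors $(x,\xi)$ with $x\in K$, $(\xi,\cdot)\ge0$ on $K$, and $(\xi,x)=0$. We use three classical results.

- $e^{tM}K\subset K$ for all $t\ge0$ if and only if $(\xi,Mx)\ge0$ on $Z(K)$ [SV].
- If $g$ maps $K\setminus\{0\}$ into $\operatorname{int}K$, its spectral radius is a simple eigenvalue with an eigenvector in $\operatorname{int}K$ (Perron–Frobenius, [BP, Ch. 1]).
- Such a $g$ contracts the Hilbert metric of $K$ by the factor $\tanh(\ell/4)$, where $\ell$ is the Hilbert diameter of $gK$ [Bi].

Denote by $-\Sigma$ the system with matrices $-A(u)$. It has the same complete sets as $\Sigma$.

**Lemma 3.** *Let $n=3$, assume CC2, and let $F$ be finite with $0\in\operatorname{int}\operatorname{conv}F$. If neither $\Sigma$ nor $-\Sigma$ has an $F$-invariant cone, then $F$ is complete.*

*Proof.* Let $R\subset S^2$ be a minimal non-empty closed $F$-invariant set. It is the closure of a positive orbit, hence connected. It lies in no closed hemisphere, since otherwise it would generate an invariant cone.

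By Lemma 2, $gR\subset R$ for all $g$ near $e^A$. We can choose such a $g$ of one of two types.

- There is a single eigenvalue of maximal modulus, real and simple, with unit eigenvector $v$. The set $R$ has points on both sides of the complementary invariant plane. Their even iterates converge to $v$ and to $-v$.
- The eigenvalues of maximal modulus are a non-real pair whose argument is an irrational multiple of $\pi$. The iterates of a point of $R$ off the real eigenline accumulate on a whole great circle.

In both cases $R\cap(-R)\neq\emptyset$, so $R=-R$ by minimality.

Suppose $R\ne S^2$. The closure of $S^2\setminus R$ is invariant for $-\Sigma$. By the same argument it contains a connected compact set $R'=-R'$. The connected compact symmetric set $e^AR$ lies in $\operatorname{int}R$, so it is disjoint from $R'$.

Small disjoint neighborhoods of these two sets each contain a path from a point to its antipode. The paths project to disjoint non-contractible loops in the projective plane, which is impossible. Hence $R=S^2$, and 1.2 applies. ∎

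The next lemma says that if one invariant cone survives an enlargement of the control set, then any invariant cone overlapping it survives after a small deformation.

**Lemma 4.** *Assume CC2 and let $\Gamma\subset R^d$ be compact and non-empty. Let $K$ be a $\Gamma$-invariant proper cone and $K'$ a $\Gamma^r$-invariant proper cone, $r>0$, with a common interior point. Then arbitrarily close to $K$ there are cones which are $\Gamma^\eta$-invariant for some $\eta>0$.*

*Proof.* Let $G_T$ be the set of products of duration $T$ with controls in $\Gamma$. By Lemma 2, for $T\ge1$ the directions of $gK'$, $g\in G_T$, lie in a fixed compact subset of $\operatorname{int}K'$. By the contraction theorem, the angular diameter of $gK'$ is at most some $\alpha_T$ with $\alpha_T\to0$.

Fix $y\in\operatorname{int}K\cap\operatorname{int}K'$. We claim that for each $x\in\operatorname{int}K$,
$$\sup_{g\in G_T}\angle(gx,gy)\to0\qquad(T\to\infty).\tag{3}$$
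Choose $\lambda>0$ with $\lambda y\pm x\in K'$ and $\lambda x-y\in K$. Vectors $v,w$ of a proper cone satisfy $|v|\le C|v+w|$. Therefore
$$|g(\lambda y+x)|\le2C\lambda|gy|,\qquad |gy|\le C\lambda|gx|.$$
The vectors $gx$ and $g(\lambda y+x)$ have the same component orthogonal to $gy$. Its length is thus at most $2C^2\lambda^2\alpha_T|gx|$. The angle in (3) stays away from $\pi$ because $gx,gy\in K$. This proves (3).

Take a finite set $X\subset\operatorname{int}K$ generating a cone close to $K$. Take also a cone $\hat K$ close to $K$ whose interior contains $K\setminus\{0\}$. Fix $T$ so large that, for all $g\in G_T$:

- the directions of $gX$ lie in a fixed compact subset of $\operatorname{int}K'$, which is possible by (3);
- the directions of $gK'$ lie in a fixed compact subset of $\operatorname{int}\hat K$, which is possible because $gy\in K\cap gK'$ and $\alpha_T\to0$.

A product of duration at most $2T$ with controls in $\Gamma^\eta$ differs by $O(\eta)$ from one of the same duration with controls in $\Gamma$. Hence, for small $\eta\le r$, the $\Gamma^\eta$-trajectories from $X$ stay in $\hat K$ up to time $2T$. They are in $K'$ at time $T$, and so at all later times. Moreover, $\Gamma^\eta$-products of duration $T$ map $K'$ into $\hat K$.

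These trajectories therefore never leave $\hat K$. The cone they generate is $\Gamma^\eta$-invariant, contains $X$, and lies in $\hat K$. ∎

## 3. Complete subsystems. Dimension three

For a bounded open convex set $U\ni0$ put
$$\rho_c=\inf\{\rho>0:\ \rho U\text{ is complete}\}.$$
Under CC2 this is finite, since for large $\rho$ every sufficiently slow curve is a trajectory. If $\rho_c=0$, the vertices of any simplex around $0$ are complete by 1.3. So only the case $\rho_c>0$ is of interest.

Our example is
$$\dot x=\begin{pmatrix}0&-1&0\\1&0&0\\0&0&2\end{pmatrix}x+u\times x,\qquad U=\{u\in R^3:|u|<1\}.\tag{4}$$
It satisfies CC2. Write $q=(\sin\theta\cos\varphi,\sin\theta\sin\varphi,\cos\theta)$, and put $e(\varphi)=(-\sin\varphi,\cos\varphi,0)$ and $e_\theta=\partial q/\partial\theta$. Then (2) becomes
$$\dot\theta=-\sin2\theta+(u,e(\varphi)),\qquad\dot\varphi=1-\frac{(u,e_\theta)}{\sin\theta}.\tag{5}$$
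To cross the circle $\theta=\pi/4$, a control of length close to $1$ must follow the rotating vector $e(\varphi)$. Finitely many values can do this only approximately.

To measure the loss, take a finite set $\mathcal A$ of angles and $r>0$. Put $h(\varphi)=r\max_{\alpha\in\mathcal A}\cos(\varphi-\alpha)$, and let $\bar h$ be its mean. Let $\psi$ be the periodic function with $\psi'=h-\bar h$ and $\psi(0)=0$. From (5),
$$\frac{d}{dt}\big(\theta-\psi(\varphi)\big)=\bar h-\sin2\theta-\Delta+\psi'(\varphi)\frac{(u,e_\theta)}{\sin\theta},\qquad\Delta=h(\varphi)-(u,e(\varphi)).\tag{6}$$
If $\gamma_i$ are the gaps between consecutive angles, then $\bar h=(r/\pi)\sum\sin(\gamma_i/2)$. By concavity, $|\mathcal A|\le N$ implies
$$\bar h\le r\,\frac{\sin(\pi/N)}{\pi/N},\tag{7}$$
with equality for $N$ equally spaced angles.

**Theorem A.**

*1. For the system (4), $\rho_c=1$ and*
$$\kappa\big((1+\varepsilon)U\big)=\frac{\pi}{\sqrt{6\varepsilon}}+O(\varepsilon^{-2/5})\qquad(\varepsilon\to0^+).$$

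*2. Let $\Sigma$ be any system in $R^3$ satisfying CC2. Let $U\ni0$ be bounded, open and convex, with a $C^2$ boundary of positive curvature, and let $\rho_c>0$. There is $C=C(\Sigma,U)$ such that*
$$\kappa\big((1+\varepsilon)\rho_cU\big)\le C\varepsilon^{-1/2}\qquad(0<\varepsilon\le1).$$

*Proof.* **Part 1, lower bound.** By (5) the cap $\theta\le\pi/4$ is $U$-invariant, so $\rho_c\ge1$.

Let $r=1+\varepsilon$ with $\varepsilon$ small, and let $F\subset rU$ be finite and complete. The horizontal projection of each $u\in F$ is a non-negative multiple of some $e(\alpha)$. Let $\mathcal A$ consist of these angles together with $M=\lceil\varepsilon^{-2/5}\rceil$ equally spaced ones.

Then $\Delta\ge0$ for all $u\in F$, and $0\le r-h\le C\varepsilon^{4/5}$. Hence $|\psi|,|\psi'|\le C\varepsilon^{4/5}$. Also
$$(u,e_\theta)^2\le r^2-(u,e(\varphi))^2\le2r(\Delta+r-h).$$
On the closed $C^1$ curve $\theta=\pi/4+\psi(\varphi)$, the right side of (6) is therefore at most
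$$\bar h-1+C\varepsilon^{8/5}-\Delta+C\varepsilon^{4/5}\big(\sqrt\Delta+\varepsilon^{2/5}\big)\le\bar h-1+C'\varepsilon^{6/5}.$$
If the last number were negative, the curve would bound an $F$-invariant cap. So $\bar h\ge1-C'\varepsilon^{6/5}$.

Put $s=\pi/(|F|+M)\le\pi\varepsilon^{2/5}$. By (7), $(1+\varepsilon)(1-s^2/6+s^4/120)\ge1-C'\varepsilon^{6/5}$. Thus $s^2\le6\varepsilon+O(\varepsilon^{6/5})$, and $|F|\ge\pi/\sqrt{6\varepsilon}-O(\varepsilon^{-2/5})$.

**Part 1, upper bound.** Now let $r=1+\varepsilon-\varepsilon^2$, and let $\mathcal A$ consist of $N=\lceil\pi/\sqrt{6\varepsilon}\rceil+N_0$ equally spaced angles. Use the feedback $u=re(\alpha)$, where $\alpha\in\mathcal A$ is nearest to $\varphi$. Then $\Delta=0$, $(u,e_\theta)=O(1/N)$ and $\psi,\psi'=O(N^{-2})$.

In the band $\pi/16\le\theta\le\pi/2$ we have $\dot\varphi=1+O(1/N)$, so the feedback defines a piecewise constant control. There the right side of (6) is at least
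$$\varepsilon-\frac{\pi^2}{6N^2}-C\varepsilon^{3/2}.$$
This is positive for a suitable constant $N_0$ and all small $\varepsilon$. So some trajectory goes from $\theta=\pi/8$ to $\theta=3\pi/8$. Its antipodal image goes from $\theta=7\pi/8$ to $\theta=5\pi/8$.

Add to these $N$ values a fixed finite subset of $U$ whose convex hull contains the ball $|u|\le0.9$. Let $R$ be a non-empty closed set invariant under all these values. By 1.1 we may use the controls $u=se(\varphi)$, $|s|\le0.9$, which give $\dot\theta=s-\sin2\theta$ and $\dot\varphi=1$. In each of the zones
$$\theta\le\pi/8,\qquad3\pi/8\le\theta\le5\pi/8,\qquad\theta\ge7\pi/8$$
they can raise, lower or hold $\theta$. So $R$ contains every zone it meets.

Every trajectory with $u=0$ meets a zone. By the two crossings above, $R$ then contains the equatorial zone. From that zone, $u=0$ reaches all remaining points except the poles. Hence $R=S^2$, and our $N+O(1)$ values are complete by 1.2. In particular $\rho_c=1$.

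**Part 2.** Rescale $U$ so that $\rho_c=1$. Let $F_0\subset U$ be the vertices of a simplex with $0$ in its interior. We construct a set $F\supset F_0$ of $O(\varepsilon^{-1/2})$ points in $(1+\varepsilon)U$ with no invariant cone. Its union with the analogous set for $-\Sigma$ is then complete by Lemma 3.

Suppose first that there is no $\bar U$-invariant cone. The cones invariant under a given value form a closed subset of the compact space of cones. So a fixed finite subset of $\bar U$ has no invariant cone, and we are done.

Otherwise fix a $\bar U$-invariant cone $K$. The function $(\xi,A(u)x)$ is non-negative on $Z(K)\times\bar U$. Consider the compact set
$$\Gamma_*=\{u\in\bar U:\ (\xi,A(u)x)=0\text{ for some }(x,\xi)\in Z(K)\}.$$

We claim that $\Gamma_*$ lies on a Lipschitz curve in $\partial U$. By CC2, the vector $p(x,\xi)=((\xi,B_kx))_{k}$ does not vanish on $Z(K)$. Each $u\in\Gamma_*$ minimizes some $(p(x,\xi),\cdot)$ on $\bar U$. By the curvature assumption, this minimizer is a $C^1$ function of $p\ne0$.

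It remains to parametrize $Z(K)$. In a bounded planar section $K_1$ of $K$, its elements correspond to pairs $(z,\nu)$ of a boundary point and an outer unit normal. The point $z+\nu$ runs over the convex curve at distance $1$ from $K_1$, which has finite length. The nearest point $z\in K_1$ is a Lipschitz function of $z+\nu$. The claim follows.

Thus for small $\delta$, the set $\Gamma_*$ is covered by $O(1/\delta)$ balls of radius $\delta$ centered on $\partial U$. Around each center take a box with half-sides $2\delta$ in the tangent directions and $C_1\delta^2$ in the normal direction. For a suitable $C_1$, its interior contains the part of $\partial U$ in the ball. By Taylor's formula for the gauge function of $U$, the box lies in $(1+C_2\delta^2)U$.

Take $\delta=c\sqrt\varepsilon$ with $c$ small, and let $F$ consist of $F_0$ and the vertices of all the boxes. Then $F\subset(1+\varepsilon)U$ and $|F|=O(\varepsilon^{-1/2})$. Also $\operatorname{conv}F\supset\Gamma_*^{2r}$ for some $r>0$.

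Suppose $K'$ is an $F$-invariant cone. By Lemma 2 and the Perron–Frobenius theorem, the dominant eigenline of $e^A$ meets the interiors of both $K$ and $K'$. After replacing $K'$ by $-K'$ if necessary, these interiors intersect. Put $\Gamma=\bar U\cap\Gamma_*^{r}$, and let $\Gamma'$ be the closure of $\bar U\setminus\Gamma$.

The function $(\xi,A(u)x)$ is positive on the compact set $Z(K)\times\Gamma'$. If cones $K_i$ converge to $K$, all limit points of $Z(K_i)$ lie in $Z(K)$. So every cone sufficiently close to $K$ is invariant under a neighborhood of $\Gamma'$.

By Lemma 4, one such cone is also invariant under a neighborhood of $\Gamma$. (If $\Gamma$ is empty, take $K$ itself.) It is then $\rho U$-invariant for some $\rho>1$, contradicting $\rho_c=1$. ∎

## 4. Complete subsystems. Lower bound in $R^n$

We now replace the circle in example (4) by a torus. Let $m=\lfloor n/4\rfloor\ge1$ and write
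$$R^n=X\oplus Y,\qquad X=\mathbb C^m,\qquad Y=\mathbb C^m\oplus R^{n-4m},$$
with the real scalar product. The torus $\mathbb T^{2m}$ acts by rotating the $2m$ complex coordinates.

Let $\mathcal T$ be the set of pairs of unit vectors $(a,b)\in X\times Y$ all of whose complex coordinates have modulus $m^{-1/2}$. It is one orbit of the torus. Put
$$\mathcal P=\operatorname{conv}\{ba^T:(a,b)\in\mathcal T\}.$$
This is a symmetric compact set of real linear maps $X\to Y$ of norm at most $1$. The next estimate holds on every orbit of the torus, which matters because the controls can move a trajectory from one orbit to another.

**Lemma 5.** *Let $(a,b)$ be uniformly distributed on the torus orbit of any pair of unit vectors. For all $P_1,\dots,P_N\in\mathcal P$,*
$$\mathbb E\max_i\,(b,P_ia)\le1-\frac{m}{m+1}(2N)^{-1/m}.\tag{8}$$

*Proof.* First let $P=b_0a_0^T$ with $(a_0,b_0)\in\mathcal T$. Then $(b,Pa)=(a_0,a)(b_0,b)\le\zeta^2$, where
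$$\zeta=\tfrac12\big((a_0,a)+(b_0,b)\big)=\sum_{j=1}^{2m}c_j\cos\varphi_j,\qquad\sum c_j^2\le\frac1{2m},$$
and the $\varphi_j$ are independent uniform angles.

Let $L(t)=\log\mathbb Ee^{t\cos\varphi}=\log I_0(t)$. The Bessel function has the product expansion $I_0(t)=\prod_l(1+t^2/j_l^2)$ with real $j_l$. So $L(\sqrt{\cdot}\,)$ is increasing and concave, and
$$\log\mathbb Ee^{2mt\zeta}=\sum_jL(2mtc_j)\le2mL(t).$$

As $t$ runs over $(0,\infty)$, the value $s=L'(t)$ runs over $(0,1)$. Bessel's equation gives $0<L''=1-s^2-s/t$, so $t\ge s/(1-s^2)$. Since $d(ts-L)/ds=t$, we get $ts-L(t)\ge-\frac12\log(1-s^2)$. Markov's inequality now yields
$$\Pr(\zeta\ge s)\le e^{-2m(ts-L(t))}\le(1-s^2)^m.$$

By symmetry of $\zeta$, $\Pr((b,Pa)\ge1-v)\le2v^m$ for $0<v\le1$. Integrating, for $0<\sigma\le1$,
$$\mathbb E\big((b,Pa)-1+\sigma\big)_+\le\frac{2\sigma^{m+1}}{m+1}.$$
The left side is convex in $P$, so this holds for all $P\in\mathcal P$. Hence the left side of (8) is at most $1-\sigma+2N\sigma^{m+1}/(m+1)$. Take $\sigma=(2N)^{-1/m}$. ∎

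**Construction of the system.** Let the skew matrix $J=J_X\oplus J_Y$ generate a dense one-parameter subgroup of the torus. For parameters $\omega,\delta>0$ put
$$A=\begin{pmatrix}I&0\\0&-I\end{pmatrix}+\omega J,\qquad B(u)=\begin{pmatrix}\Omega_X&-P^T\\P&\Omega_Y\end{pmatrix}.\tag{9}$$
The control is $u=(\Omega_X,\Omega_Y,P)$, with $\Omega_X,\Omega_Y$ skew. The set $U$ is given, in the operator norm, by
$$\|\Omega_X\|<1,\qquad\|\Omega_Y\|<1,\qquad\operatorname{dist}(P,\mathcal P)<\delta.$$
It is bounded, open, convex and symmetric. The image of $B$ consists of all skew matrices, so CC2 holds.

For $q=(a\cos\theta,b\sin\theta)$ with unit $a,b$ and $0<\theta<\pi/2$, the system (2) reads
$$\begin{aligned}\dot\theta&=-\sin2\theta+(b,Pa),\\ \dot a&=(\omega J_X+\Omega_X)a-\tan\theta\,\big(P^Tb-(b,Pa)a\big),\\ \dot b&=(\omega J_Y+\Omega_Y)b+\cot\theta\,\big(Pa-(b,Pa)b\big).\end{aligned}\tag{10}$$

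**Theorem B.** *Let $n\ge4$. For the system (9), the set $U$ is complete for all $\omega,\delta>0$. For every $\rho>1$ there are $\omega,\delta>0$ such that*
$$\kappa(\rho U)>\frac16\Big(\frac\rho{\rho-1}\Big)^{\lfloor n/4\rfloor}.$$

*Proof.* **Completeness.** A non-empty closed $U$-invariant set has interior points by Lemma 2. By Lemma 1 it therefore suffices to join any two points with $0<\theta<\pi/2$ by a piecewise continuous control.

Take $P=0$. In the frame rotating with $e^{\omega tJ}$, the equations for $a,b$ become $\dot a=\Omega_Xa$ and $\dot b=\Omega_Yb$, with unchanged constraints. So any pair $(a,b)$ can be steered to any other in time $4$. Meanwhile $\theta$ stays in $(0,\pi/2)$, in both time directions. It thus suffices to join two points with $(a,b)\in\mathcal T$.

For this take $P=s\,ba^T$ with $|s|<1+\delta$, and take $\Omega_X\oplus\Omega_Y$ in the Lie algebra of the torus. By (10), the pair $(a,b)$ stays in $\mathcal T$ and $\dot\theta=s-\sin2\theta$. We bring $\theta$ to the required value and hold it there while $\Omega_X,\Omega_Y$ correct the phases.

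**Lower bound.** Since $(1+1/m)^m<3$, the number $\lambda=3^{1/m}m/(m+1)$ exceeds $1$. Put $\gamma=(\lambda-1)(\rho-1)/5$ and $\delta=\gamma/\rho$.

Let $F\subset\rho U$ be non-empty with $|F|\le\frac16(\rho/(\rho-1))^m$. For $z=(a,b)$ let $f(z)$ be the maximum of $(b,Pa)$ over the controls in $F$. By Lemma 5, the mean of $f$ over every torus orbit is at most
$$\rho\big(1-\lambda(1-1/\rho)+\delta\big)=1-4\gamma.$$

The functions $f$ are bounded and Lipschitz, uniformly in $F$. Equidistribution of a dense one-parameter subgroup is uniform over such a family, by the Arzelà–Ascoli theorem. So there is $T$, independent of $F$, $z$ and $\omega$, with
$$\frac1T\int_0^Tf(e^{sJ}z)\,ds\le1-3\gamma.\tag{11}$$

Choose $0<\beta<\pi/8$ so that $\sin2\theta\ge1-\gamma$ in the band $|\theta-\pi/4|\le\beta$. In this band (10) gives $\dot\theta=O(1)$ and $\dot z=\omega Jz+O(1)$, uniformly in $F$ and $\omega$.

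Put $\tau=T/\omega$, and suppose a trajectory with controls in $F$ stays in the band during $[t,t+\tau]$. Since $J$ is skew, $z(t+s)=e^{\omega sJ}z(t)+O(\tau)$ for $0\le s\le\tau$. By (10) and (11),
$$\theta(t+\tau)-\theta(t)\le\tau\big(-2\gamma+O(\tau)\big).$$

Fix $\omega$ so large that this is negative, and that within the band $\theta$ changes by less than $2\beta$ in time $\tau$. A passage through the band from $\pi/4-\beta$ to $\pi/4+\beta$ would split into intervals of length $\tau$, across each of which $\theta$ decreases, and one shorter interval. This is impossible, so $F$ is not complete. ∎

The arguments of [CM] also use controls near the chosen values $u_k$. The obstructions in Theorems A and B come from strict inequalities, so they persist when each value is replaced by a sufficiently small neighborhood.

## 5. Complete subsystems. Upper bound in $R^n$

The velocities of (2) are determined by the numbers $(\xi,A(u)x)$ with $\xi\perp x$. So $U$ needs to be approximated only in directions given by rank-one matrices. We use the following result.

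**Lemma 6** (Barvinok [B, Lemma 3.1]). *Every compact set $Q\subset R^M$ has a subset $Q_0$ of at most $4M$ points such that $\max_Q|\ell|\le3\sqrt M\max_{Q_0}|\ell|$ for all linear functions $\ell$.*

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $D_k=\binom{n+k-1}{k}$. For fixed $B_1,\dots,B_d$ and $U$, call a finite set $F$ *universal* if it is complete for every drift $A$ for which $U$ is complete.

**Theorem C.** *Let $n\ge2$.*

*1. Let $B_1,\dots,B_d$ be arbitrary, and let $U=-U$ be bounded, open and convex. If $\rho>1$ and $T_k(\rho)>3D_k$, then $\rho U$ contains a universal set of at most $8D_k^2$ points. In particular, it contains one of size at most*
$$\big(C\varepsilon^{-1}\log^2(e/\varepsilon)\big)^{n-1}\quad\text{for }\rho=1+\varepsilon\le2,\qquad 8\rho^{2\lceil20n/\rho\rceil}\quad\text{for }\rho\ge20,\tag{12}$$
*where $C$ is an absolute constant.*

*2. Let $u$ range over all $n\times n$ matrices, let $B(u)=u$, and let $U$ be the open unit ball of the Frobenius norm. For $0<\varepsilon\le1$, every universal subset of $(1+\varepsilon)U$ has at least $c_n\varepsilon^{-(n-3/2)}$ points, where $c_n>0$.*

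*Proof.* **Part 1.** For $u\in\bar U$ consider the function
$$f_u(x,\xi)=T_k\big((\xi,B(u)x)\big)$$
on the quadric $(\xi,x)=0$ in $R^n\times R^n$. It is a sum of polynomials of bidegree $(j,j)$ with $0\le j\le k$.

These polynomials form a space of dimension $D_j^2$. The multiples of $(\xi,x)$ form a subspace of dimension $D_{j-1}^2$, where $D_{-1}=0$. So all $f_u$ lie in a space of dimension at most $\sum_j(D_j^2-D_{j-1}^2)=D_k^2$.

Apply Lemma 6 to the set of all $f_u$ and to the evaluation functionals. We get at most $4D_k^2$ points $u_i\in\bar U$ with
$$\max_{u\in\bar U}|f_u(x,\xi)|\le3D_k\max_i|f_{u_i}(x,\xi)|\qquad(\xi\perp x).$$
Choose $1<\rho'<\rho$ with $T_k(\rho')\ge3D_k$. If $|(\xi,B(u_i)x)|\le1$ for all $i$, then $|f_u(x,\xi)|\le3D_k$. Hence $|(\xi,B(u)x)|\le\rho'$ for all $u\in\bar U$. By homogeneity in $\xi$, the set $F=\{\pm\rho'u_i\}\subset\rho U$ satisfies
$$\max_{u\in\bar U}(\xi,B(u)x)\le\max_{u\in F}(\xi,B(u)x)\qquad(\xi\perp x).$$

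This inequality between support functions means that $V(q,\bar U)\subset V(q,\operatorname{conv}F)$ for every $q$ and every drift. By Filippov's measurable selection lemma, each trajectory of (2) with controls in $U$ is also a trajectory with a measurable control in $\operatorname{conv}F$. By 1.3, $F$ is universal.

For the first bound in (12) take $k=t(n-1)$. Then
$$D_k\le(e(1+t))^{n-1},\qquad T_k(1+\varepsilon)\ge\tfrac12(1+\sqrt\varepsilon)^k.$$
So $t=\lceil C_0\varepsilon^{-1/2}\log(e/\varepsilon)\rceil$ works for a large absolute constant $C_0$. For the second bound take $k=\lceil20n/\rho\rceil$. Then $D_k\le(e(1+n/k))^k<(\rho/3)^k$, while $T_k(\rho)\ge\rho^k$.

**Part 2.** Let $F\subset(1+\varepsilon)U$ be universal. We claim that for each orthonormal pair $(x,\xi)$, some $u\in F$ satisfies $(\xi,ux)\le-1$.

Suppose not. Then for some $0<s<1$, the matrix $u_0=-s\,\xi x^T\in U$ satisfies
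$$b_u:=(\xi,(u-u_0)x)>0\qquad(u\in F).$$
Choose an orthonormal basis with $e_1=x$ and $e_n=\xi$. Define $H$ by $He_{j+1}=e_j$ and $He_1=0$, and take the drift $A=\Lambda^nH-u_0$ with $\Lambda>0$.

First, $U$ is complete for this drift. Let $R$ be a non-empty closed $U$-invariant set. By Lemma 2, all matrices near $\exp(\Lambda^nH)$ map $R$ into itself. For small $t>0$, these include a neighborhood of $g=\exp(\Lambda^n(H-t^2H^T))$. The matrix $H-t^2H^T$ is conjugate to the skew matrix $t(H-H^T)$, so $g^{-1}$ is a limit of positive powers of $g$. Hence $R$ is invariant under a neighborhood of the identity, and is the whole sphere.

Second, $F$ is not complete for large $\Lambda$. Use the coordinates $y_j=\Lambda^{j-1}x_j$ and the time $\Lambda^{n-1}t$. The matrices $A(u)$, $u\in F$, become
$$H+b_ue_ne_1^T+O(1/\Lambda).$$
Without the error term, they are entrywise at least the irreducible non-negative matrix $H_0=H+(\min_Fb_u)e_ne_1^T$. Their products of duration $T$ are then entrywise at least $e^{TH_0}$.

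So for large $\Lambda$, all products of duration in $[1,2]$ have positive entries, and hence so do all longer ones. The products of duration at most $1$ map $(1,\dots,1)$ to a positive vector. The positive orbit of this vector never leaves the positive orthant. This contradicts universality and proves the claim.

The claim gives $\|u+\xi x^T\|^2\le(1+\varepsilon)^2-1\le3\varepsilon$ in the Frobenius norm. Thus the balls of radius $\sqrt{3\varepsilon}$ centered at $F$ cover the compact manifold of all matrices $-\xi x^T$ with $x,\xi$ orthonormal. Its dimension is $2n-3$, so $|F|\ge c_n\varepsilon^{-(2n-3)/2}$. ∎

Let $\kappa_n(\rho)$ be the supremum of $\kappa(\rho U)$ over all systems in $R^n$, with any number of inputs, and all bounded open symmetric convex complete sets $U$.

**Corollary.** *There are absolute constants $c,C>0$ such that*
$$\varepsilon^{-cn}\le\kappa_n(1+\varepsilon)\le\varepsilon^{-Cn}\qquad(n\ge3,\ 0<\varepsilon\le1/2).$$
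*For $n\ge4$ and $\rho\ge20$,*
$$\tfrac16e^{\lfloor n/4\rfloor/\rho}\le\kappa_n(\rho)\le8\rho^{2\lceil20n/\rho\rceil}.$$

*Proof.* The upper bounds are (12). For $n\ge4$ the lower bounds come from Theorem B. For $n=3$ apply Theorem A to the system (4), taking the ball of radius $1+\varepsilon$ as the complete set. Constant factors in the first lower bound can be absorbed into $c$, because $\kappa_n\ge2$: a single matrix always has an invariant line or plane. ∎

In particular, to guarantee a complete set of size polynomial in $n$, a dilation of order at least $n/\log n$ is necessary, and a dilation of order $n$ is sufficient.

Two questions remain open. We have not determined the exact exponent of $1/\varepsilon$ in $\kappa_n(1+\varepsilon)$; for $n\ge4$ it lies between $\lfloor n/4\rfloor$ and $n-1$. We also do not know whether the bound in part 2 of Theorem A holds without the smoothness assumption, or with a constant independent of the system.
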